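# Fixed Delays That Make Subspace Search Converge for Every Strictly Convex Quadratic Program with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subspace search (projected block Jacobi) method for strictly convex quadratic programming with box constraints can fail when there are three or more blocks. We ask which fixed communication delays make the undamped method converge for every such problem, from all feasible initial data. Delays equal to distances on a line have this property, and we find their exact convergence factor for each Hessian, in the worst case over the remaining data. Up to a change of clocks and finitely many exceptions, the only other such delays are those of the Gauss–Seidel method with one extra sweep of delay on disjoint links. No exception is symmetric or satisfies the triangle inequality. We exhibit one exception but do not list them all.

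*Key words:* Subspace search method, Quadratic programming, Box constraints, Communication delays

## 1. Introduction

We consider the problem

$$\min f(x)=\tfrac12x^THx+b^Tx\quad\text{s.t.}\quad x\in\Omega=\{x\in R^n:\ l\le x\le u\},\tag{1.1}$$

where $H$ is symmetric positive definite and the bounds are finite. Its solution is denoted by $x^*$.

The subspace search method of Wei [14] divides $x$ into $t$ blocks and minimizes over all of them simultaneously, each with the other blocks frozen. If $H_1$ is the block diagonal part of $H$, the method converges when

$$2H_1-H\succ0.\tag{1.2}$$

This condition is automatic for $t=2$, but not for $t\ge3$. The test matrices of [14] are $H=\alpha I+vv^T$ with $\|v\|=1$. When the blocks of $v$ have equal norms, they satisfy (1.2) only for $\alpha>1-2/t$.

The method assumes that each block hears from every other block after exactly one step. On a network of processors the news takes longer, and such delays are usually treated as a perturbation. Chazan and Miranker [5] showed that a linear iteration converges under all bounded delays exactly when the entrywise absolute value of its matrix has spectral radius below one; see [3, 7] for extensions. For general positive definite problems, convergence results use small steps [12], periodic schedules with a restricted relaxation factor [5, 6], or random updates with a condition linking the delay, the step and the coupling [2, 4]. Wolfson-Pou and Chow [15] showed that asynchronous Jacobi can converge on linear systems for which synchronous Jacobi diverges.

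In this paper we ask which fixed delays make (1.2) unnecessary, when the subproblems are unchanged and no damping is used. We know of no published answer to this question. Our results are as follows.

1. If the processors lie on a line and the delays are the distances $d_{ij}$ between them, the method converges for every problem (1.1). For a given $H\ne H_1$, the worst-case convergence factor is exactly $1/r_*$, where $r_*$ is the first $r>1$ at which $(r^{d_{ij}}H_{ij})$ is singular (Theorem 3.4).
2. Up to a change of clocks and finitely many exceptions, the delays that work for all problems (1.1) and all feasible initial data are the lines and one family of variants of Gauss–Seidel. There are no exceptions among symmetric delays, or among delays satisfying the triangle inequality (Theorem 4.7).
3. The bounds change the answer. For every sufficiently large $t$, some delays work for all unconstrained positive definite problems but fail for a problem (1.1) (Example 2).

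The first result uses a wave energy, in the spirit of the scattering variables of Anderson and Spong [1]. The classification uses the multipliers of O'Shea, Zames and Falb [16]. The idea of building a periodic orbit when no multiplier exists appears in [8, 11], and the phase bound at roots of unity in [17]. Here the nonlinearity has to be a box constraint, so we build the orbit by choosing the Hessian.

Section 2 describes the algorithm. Convergence is proved in Section 3. Section 4 contains the classification and two examples.

## 2. Derivation of the Algorithm

Divide $x$ into blocks $x_1,\dots,x_t$ of arbitrary sizes. Partition $H=(H_{ij})$, $b=(b_i)$ and $\Omega=X_1\times\cdots\times X_t$ accordingly.

A *delay matrix* is a $t\times t$ matrix $d$ of nonnegative integers, with zero diagonal, whose sum along every cycle through two or more distinct indices is positive. Block $i$ uses the value that block $j$ had $d_{ij}$ steps earlier. The cycle condition ensures that the subproblems of one step can be solved in some order. If all off-diagonal delays are positive, they can be solved simultaneously.

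**Algorithm B.** Let $D=\max d_{ij}$, and let $x^{-D},\dots,x^0\in\Omega$ be given. For $k=1,2,\dots$ and $i=1,\dots,t$, let $x_i^k$ solve

$$\min\ \tfrac12y^TH_{ii}y+y^T\Big(b_i+\sum_{j\ne i}H_{ij}x_j^{k-d_{ij}}\Big)\quad\text{s.t.}\quad y\in X_i.\tag{2.1}$$

Equivalently, $x_i^k\in X_i$ and

$$(y-x_i^k)^Tg_i^k\ge0\quad\text{for all }y\in X_i,\qquad g_i^k=b_i+\sum_{j=1}^tH_{ij}x_j^{k-d_{ij}}.\tag{2.2}$$

Algorithm A of [14] is the case $d_{ij}=1$ for all $i\neq j$. If values are forwarded along shortest routes in a network, then $d$ satisfies the triangle inequality $d_{ik}\le d_{ij}+d_{jk}$.

We call $d$ *universal* if, for all block sizes and all problems (1.1), every sequence $(x^k)_{k\in Z}$ in $\Omega$ that satisfies (2.2) for all large $k$ converges to $x^*$. For a delay matrix, this means that Algorithm B always converges. We use the same definition for any integer matrix with zero diagonal.

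Two matrices are *equivalent* if, after renumbering,

$$d'_{ij}=\kappa d_{ij}+c_i-c_j\tag{2.3}$$

with $\kappa>0$ and real $c_i$. This changes the unit of time and *shifts* the clock of each processor. Two families will be central.

- A **line** has $d_{ij}=|p_i-p_j|$ for integers $p_1<\cdots<p_t$.
- A **sweep** is obtained from the Gauss–Seidel matrix ($d_{ij}=1$ for $i<j$, and $0$ otherwise) as follows. Choose disjoint pairs $\{i,j\}$, possibly none, and for each pair add $1$ to one of $d_{ij}$ and $d_{ji}$.

The *round trip* of a pair is $\rho_{ij}=d_{ij}+d_{ji}$. A triple has two *circuit sums*, $d_{ij}+d_{jk}+d_{ki}$ and $d_{ji}+d_{kj}+d_{ik}$. The first minus the second is its *flux* $\phi_{ijk}$. Shifts preserve these quantities, and for any fourth index $o$,

$$\phi_{ijk}=\phi_{oij}+\phi_{ojk}+\phi_{oki}.\tag{2.4}$$

To *anchor* $d$ at an index $o$ is to shift it so that $d_{io}=0$ for all $i$. Each entry of the anchored matrix is zero, a round trip, or a circuit sum minus a round trip. Thus round trips and fluxes determine $d$ up to a shift. In particular, $d$ is equivalent to $\rho$ if all fluxes vanish.

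For a block matrix $G$ and a $t\times t$ matrix $M$, write $G\circ M=(M_{ij}G_{ij})$. By the Schur product theorem, $G\circ M\succeq0$ when $G\succeq0$ and $M\succeq0$. Let $J$ be the $t\times t$ matrix of ones, and put

$$K(z)=(z^{d_{ij}}),\qquad H(z)=H\circ K(z).$$

Given $|z|=1$ and complex *multipliers* $\Lambda=\operatorname{diag}(\lambda_i)$, put

$$Q=\Lambda K(z)+(\Lambda K(z))^*,\qquad Q_{ij}=\lambda_iz^{d_{ij}}+\bar\lambda_jz^{-d_{ji}}.\tag{2.5}$$

If every $\lambda_i$ equals $1-z^{-s}$, then

$$Q_{ij}=z^{-d_{ji}}(1-z^s)(1-z^{\rho_{ij}-s}),\qquad Q_{ii}=|1-z^s|^2.\tag{2.6}$$

## 3. Convergence Results

In this section we prove that sweeps and lines are universal, and we find the rate on a line. We begin with three lemmas.

**Lemma 3.1.** *Universality passes to principal submatrices and to equivalent integer matrices.*

*Proof.* A problem on fewer blocks can be extended by uncoupled blocks. This proves the first assertion.

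Suppose that $d'$ in (2.3) is universal and that $x^k$ satisfies (2.2) for $d$ and all large $k$. For each integer $a$, the sequence

$$y_i^k=x_i^{\lfloor(k-c_i)/\kappa\rfloor+a}$$

satisfies (2.2) for $d'$ and all large $k$, so it tends to $x^*$. The choices $a=0,\dots,\lceil1/\kappa\rceil$ cover all terms of each $x_i^k$. Hence $x^k\to x^*$. ∎

**Lemma 3.2.** *Let $\lambda(z)=\sum_{m=1}^Ma_m(1-z^{-m})$ with $a_m\ge0$ and $a_1>0$. If $\Lambda=\lambda(z)I$ gives $Q\succeq0$ for all $|z|=1$, then $d$ is universal. In particular, every sweep is universal.*

*Proof.* We may assume that (2.2) holds for $k\ge1$. Taking $y=x_i^{k-m}$ gives

$$\sum_{k=1}^T\sum_{m=1}^Ma_m(x^k-x^{k-m})^Tg^k\le0.$$

Since $\Omega$ is bounded, the terms containing $b$ telescope to $O(1)$ as $T\to\infty$. In the remaining terms, replace $x^k$ by zero outside $1\le k\le T$ and sum over all integers $k$. This also changes the sum by $O(1)$. With $Y(z)=\sum_{k=1}^Tx^kz^k$, Parseval's identity yields

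$$\int_{|z|=1}Y^*(H\circ Q)Y\,|dz|\le O(1).$$

Choose $\mu>0$ with $H\succeq\mu H_1$. Then

$$H\circ Q\succeq\mu H_1\circ Q=2\mu\operatorname{Re}\lambda(z)\,H_1\succeq\mu a_1|1-z|^2H_1.$$

Hence $\sum_{k\ge1}\|x^k-x^{k-1}\|^2<\infty$. Passing to the limit in (2.2), every accumulation point satisfies the optimality conditions of (1.1). So $x^k\to x^*$.

For a sweep take $\lambda=1-z^{-1}$. By (2.6), $Q_{ij}=0$ when $\rho_{ij}=1$, and $|Q_{ij}|=Q_{ii}$ when $\rho_{ij}=2$. The latter pairs are disjoint, so $Q\succeq0$. ∎

**Lemma 3.3.** *Suppose that $d$ is a line, $r\ge1$ and $H(r)\succeq0$. Then the errors $e^k=x^k-x^*$ of Algorithm B satisfy*

$$\|e^k\|_{H_1}\le2\sqrt{t(D+1)}\;r^{-k}\max_{-D\le m\le0}\|e^m\|_{H_1},\qquad k\ge1,\tag{3.1}$$

*where $\|e\|_{H_1}^2=e^TH_1e$.*

*Proof.* Take $y=x_i^*$ in (2.2) and combine it with the optimality condition $(e_i^k)^T\nabla_if(x^*)\ge0$. This gives

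$$(e_i^k)^T\sum_jH_{ij}e_j^{k-d_{ij}}\le0.\tag{3.2}$$

Since $H(r)\succeq0$, there are matrices $V_i$ with $V_i^TV_j=r^{d_{ij}}H_{ij}$. For each integer $p\in[p_1,p_t]$, put $w_p^k=r^kV_ie_i^k$ if $p=p_i$, and $w_p^k=0$ if there is no processor at $p$. Define the right-moving and left-moving waves

$$R_p^k=\sum_{q\le p}w_q^{k-(p-q)},\qquad L_p^k=\sum_{q\ge p}w_q^{k-(q-p)},$$

with $R_{p_1-1}^k=L_{p_t+1}^k=0$. Their energy is

$$E^k=\sum_{p=p_1}^{p_t}\big(\|R_p^k\|^2+\|L_p^k\|^2\big).$$

Fix $p$ and $k\ge1$, and write $w=w_p^k$, $R=R_{p-1}^{k-1}$, $L=L_{p+1}^{k-1}$. Then $R_p^k=R+w$ and $L_p^k=L+w$. After multiplication by $r^{2k}$, inequality (3.2) becomes

$$w^T(w+R+L)\le0,\tag{3.3}$$

and this holds trivially where there is no processor. Therefore

$$\|R+w\|^2+\|L+w\|^2=\|R\|^2+\|L\|^2+2w^T(w+R+L)\le\|R\|^2+\|L\|^2.$$

Summing over $p$ gives $E^k\le E^{k-1}$. Inequality (3.3) also gives $\|w\|\le\|R+L\|$, so

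$$r^{2k}\|e^k\|_{H_1}^2=\sum_p\|w_p^k\|^2\le2E^{k-1}\le2E^0.$$

Each wave has at most $t$ nonzero terms. By the Cauchy–Schwarz inequality and $r\ge1$,

$$E^0\le2t\sum_{m=-D}^0\|e^m\|_{H_1}^2.$$

This proves (3.1). ∎

**Theorem 3.4.** *Every line is universal. If $H\ne H_1$, let $r_*$ be the smallest $r>1$ with $\det H(r)=0$. Then (3.1) holds with $r=r_*$ for all $b,l,u$ and all feasible initial data. Whenever $x^*$ is interior to $\Omega$, the factor $1/r_*$ is attained by some initial data.*

*Proof.* If $H=H_1$, the algorithm finishes in one step. Otherwise some $2\times2$ principal minor of $H(r)$ is negative for large $r$, while $H(1)\succ0$. So $r_*$ exists, $H(r)\succ0$ on $[1,r_*)$, and $H(r_*)\succeq0$. Now apply Lemma 3.3.

Let $x^*$ be interior, and take a small vector $w\ne0$ with $H(r_*)w=0$. The sequence $x^k=x^*+r_*^{-k}w$, $k\ge-D$, is feasible and has $g^k=0$. It is therefore a run of Algorithm B. ∎

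For Stieltjes matrices, enlarging the blocks never slows the linear Jacobi method [13]. On a line with unit spacing, the corresponding statement holds for every positive definite matrix. We put $r_*=\infty$ when $H=H_1$.

**Corollary 3.5.** *Suppose that $t\ge2$, $d_{ij}=|i-j|$ and $H\succeq\mu H_1$ with $0<\mu<1$.*

*(i) Merging two adjacent blocks, and using unit spacing for the resulting $t-1$ blocks, does not decrease $r_*$.*

*(ii) Let $r_0$ be the smallest $r>1$ at which $K(r)+\frac{\mu}{1-\mu}I$ is singular. Then $r_*\ge r_0\ge\exp(\mu/t^2)$. Moreover, $r_*=r_0$ for $H=\alpha I+vv^T$ with $\|v_i\|^2=1/t$ and $\alpha t=\mu/(1-\mu)$.*

*(iii) If $r>1$ and $\sum_j(r^{|i-j|}-1)\|H_{ii}^{-1/2}H_{ij}H_{jj}^{-1/2}\|_2\le\mu$ for all $i$, then $r_*\ge r$.*

*Proof.* (i) Merging multiplies by $1/r$ those blocks of $H(r)$ whose indices lie on opposite sides of the closed gap. For $r\ge1$ this is a Schur product with a positive semidefinite matrix of unit diagonal, which preserves positive definiteness.

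(ii) Put $\eta=\mu/(1-\mu)$. Then

$$H(r)=(H-\mu H_1)\circ(K(r)+\eta I).$$

The first factor is positive semidefinite with positive definite diagonal blocks. Hence $H(r)\succ0$ for $1\le r<r_0$.

If $r=e^\sigma$ with $0\le\sigma\le\mu/t^2$, then $r^{|i-j|}-1\le2\sigma|i-j|$. So $\|K(r)-J\|_2\le\sigma t(t-1)<\eta$, which gives the bound on $r_0$.

The stated test matrix satisfies $H\succeq\alpha I\succeq\mu H_1$. On vectors $(c_iv_i)$, the matrix $H(r)$ acts as $(K(r)+\eta I)/t$, so it is singular at $r_0$.

(iii) For $1\le r'<r$, the block row sums give $\|H_1^{-1/2}(H(r')-H)H_1^{-1/2}\|_2<\mu$. Hence $H(r')\succ0$. ∎

By (ii), the test family of [14] contains the slowest problems for given $t$ and $\mu$. By (iii), the factor stays away from $1$ as $t$ grows if $\mu$ is fixed and the scaled couplings decay uniformly and exponentially.

## 4. Classification Results

We now turn to the converse. The first lemma is where the bounds play an essential part.

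**Lemma 4.1.** *Let $d$ be a universal integer matrix.*

*(i) For every $N\ge2$ there are $a_{im}\ge0$, not all zero, such that the multipliers $\lambda_i=\sum_{m=1}^{N-1}a_{im}(1-z^m)$ give $Q\succeq0$ whenever $z^N=1$.*

*(ii) If $z$ is a root of unity of order $N\ge2$, then $Q\succeq0$ for some multipliers in the set*

$$\Sigma_N=\{\lambda:\ 1/6\le|\lambda|\le1,\ |\arg\lambda|\le\pi/2-\pi/N\}.$$

*Proof.* (i) For $z^N=1$ and $\xi\in C^t$, form the real vector with entries

$$\operatorname{Re}\big[(1-z^m)\bar\xi_i(K(z)\xi)_i\big],\qquad1\le i\le t,\quad1\le m<N.$$

If the convex cone generated by these vectors misses the open negative orthant, a separating hyperplane supplies the $a_{im}$.

Otherwise there are finitely many pairs $(z,\xi)$ for which the functions

$$\Gamma_i(m)=\sum_{(z,\xi)}\operatorname{Re}\big[z^m\bar\xi_i(K(z)\xi)_i\big]$$

satisfy $\Gamma_i(0)+\varepsilon<\Gamma_i(m)$ for all $i$ and $1\le m<N$, with some $\varepsilon>0$. Take $X_i=[0,1]^N$, with coordinates indexed modulo $N$, and define

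$$(H_{ij})_{pq}=\sum_{(z,\xi)}\operatorname{Re}\big[\bar\xi_i\xi_jz^{p-q}\big]+\varepsilon\delta_{ij}\delta_{pq}.$$

Each summand is the real part of a positive semidefinite Hermitian matrix. Hence $H$ is symmetric positive definite.

Let $x_i^k$ be the unit vector with index $k$ modulo $N$, and let all components of $b_i$ equal a number $\gamma_i$. Then

$$(g_i^k)_p=\gamma_i+\Gamma_i(p-k)+\varepsilon\delta_{pk}.$$

Choose $\gamma_i$ so that this is negative for $p\equiv k$ and positive otherwise. Then (2.2) holds for every $k$. The sequence has period $N$ and is not constant, which contradicts universality.

(ii) For $1\le m<N$, the number $1-z^m$ is nonzero and lies in the stated sector. So the multipliers from (i) lie in that sector and are not all zero. Scale them so that $\max|\lambda_i|=1$. The inequalities

$$(|\lambda_i|-|\lambda_j|)^2\le|Q_{ij}|^2\le Q_{ii}Q_{jj}\le4|\lambda_i||\lambda_j|$$

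then give $|\lambda_i|\ge3-2\sqrt2>1/6$. ∎

**Lemma 4.2.** *Let $d$ be a universal delay matrix. Then $\det K(z)\ne0$ for $|z|<1$, and $\sum_{i,j}\rho_{ij}\xi_i\xi_j\le0$ for every real $\xi$ with $\sum_i\xi_i=0$.*

*Proof.* Let $G\succeq0$ be a real $t\times t$ matrix with positive diagonal. Put $H=G+\eta I$ with $\eta>0$. Suppose that $H(z)w=0$ with $|z|=1$ and $w\ne0$. Then the real and imaginary parts of $z^{-k}w$ satisfy (2.2) for $b=0$ and a large box. They do not both tend to $x^*=0$, which is impossible.

Thus $\det H(z)$ has no zeros on the unit circle. For large $\eta$ it has none inside, by diagonal dominance. By the argument principle, it has none inside for any $\eta>0$. The polynomial $P_G(z)=\det(G\circ K(z))$ has $P_G(0)=\prod G_{ii}>0$, since cycle sums are positive. Letting $\eta\to0$, Hurwitz's theorem shows that $P_G$ has no zeros in $|z|<1$. The choice $G=J$ proves the first assertion.

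Now let $\|\xi\|=1$, $\sum\xi_i=0$ and $G=J+\varepsilon(I-\xi\xi^T)$. The kernel of $G$ is spanned by $\xi$, so its adjugate is $c\,\xi\xi^T$ with $c>0$. Since $P_G>0$ on $[0,1)$ and $P_G(1)=0$,

$$0\ge P_G'(1)=c\,\xi^T(G\circ d)\xi.$$

Divide by $c$ and let $\varepsilon\to0$. ∎

Call a triple *flat* if its flux is zero, and *twisted* otherwise.

**Lemma 4.3.** *In a universal delay matrix, the round trips of any triple can be named $A,B,C$ so that its circuit sums are $A$ and $B+C$. In particular, $A=B+C$ for a flat triple. For twisted triples, the ratios $A:B:C$ belong to a fixed finite set. If $d$ satisfies the triangle inequality, every twisted triple has $A=B=C$.*

*Proof.* By Lemma 3.1 we may take $t=3$. For any naming of the round trips, Lemma 4.2 shows that the form $B\xi_1^2+C\xi_3^2-(A-B-C)\xi_1\xi_3$ is nonnegative. Hence

$$(A-B-C)^2\le4BC.\tag{4.1}$$

Let $U,W$ be the circuit sums. Then $U+W=A+B+C$ and

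$$P(z)=\det K(z)=1+z^U+z^W-z^A-z^B-z^C.$$

This polynomial has integer coefficients, constant term $1$, and no zeros in $|z|<1$. The product of its zeros has modulus at most $1$, so all of them lie on the unit circle. Therefore $z^MP(1/z)=\pm P(z)$, where $M=\deg P$.

Suppose that neither $U$ nor $W$ is a round trip, so that no terms of $P$ cancel. With the plus sign, both multisets $\{0,U,W\}$ and $\{A,B,C\}$ are symmetric about $M/2$. Both then contain $M/2$, a contradiction. With the minus sign we may write $(A,B,C)=(M,M-U,M-W)$, which gives $A=2(B+C)$. By (4.1), $B=C$, and so $U=W$. Thus $d$ is equivalent to the symmetric matrix with $d_{12}=d_{23}=1$ and $d_{13}=4$. For that matrix take $z=e^{\pi\mathrm i/6}$ and $\xi=(-z,1+z^4,-z)^T$. Then

$$(K\xi)_1=(K\xi)_3=0,\qquad\bar\xi_2(K\xi)_2=-1.$$

So $\xi^*Q\xi=-2\operatorname{Re}\lambda_2$, contrary to Lemma 4.1(ii).

Hence some circuit sum is a round trip. Number the indices so that $d_{13}+d_{32}+d_{21}=\rho_{13}=A$, and put $B=\rho_{12}$, $C=\rho_{23}$. After an integer shift making $d_{21}=d_{32}=0$,

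$$K(z)=\begin{pmatrix}1&z^B&z^A\\1&1&z^C\\1&1&1\end{pmatrix}.$$

At a root of unity $z\neq1$, take $\Lambda$ from Lemma 4.1(ii). The conditions $\Lambda K\xi=0$ and $\xi^*\Lambda K=0$ are equivalent, because either gives $\xi^*Q\xi=0$ and hence $Q\xi=0$. Thus two columns of $K$ are proportional exactly when the corresponding rows are. This is also true at $z=1$.

At $z=e^{2\pi\mathrm i/B}$ the first two columns agree, so $z^A=z^C$. At $z=e^{2\pi\mathrm i/C}$ the last two rows agree, so $z^A=z^B$. Hence both $B$ and $C$ divide $A-B-C$, which is the flux up to sign.

Suppose that the flux is nonzero, and put $g=\gcd(B,C)$. Then $BC/g\le|A-B-C|\le2\sqrt{BC}$. So $(B/g)(C/g)\le4$, and $(A-B-C)/g$ is an integer of modulus at most $4$. This leaves finitely many ratios.

Under the triangle inequality, no round trip exceeds a circuit sum. Hence $0\le B+C-A\le\min(B,C)$. For a twisted triple, divisibility now forces $A=B=C$. ∎

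**Lemma 4.4.** *Suppose that every round trip of a universal delay matrix is $s$ or $2s$, and that the pairs with round trip $2s$ are disjoint. Then it is equivalent to a sweep. If all round trips equal $s$, this sweep is the Gauss–Seidel matrix.*

*Proof.* By Lemma 4.3, all circuit sums are multiples of $s$. Anchoring at an index $o$ and dividing by $s$ therefore gives an integer matrix with positive cycle sums. Let $c_j$ be the least sum along a path from $o$ to $j$, with $c_o=0$. The shifted entries $d_{ij}+c_i-c_j$ are nonnegative integers.

The zero off-diagonal entries contain no cycle, so we can renumber to make $d_{ij}\ge1$ for $i<j$. Subtracting the Gauss–Seidel matrix leaves nonnegative integers $\varepsilon_{ij}$ with $\varepsilon_{ij}+\varepsilon_{ji}=\rho_{ij}-1$. This sum is $1$ on the disjoint pairs and $0$ on all others. ∎

A *rectangle* with sides $A,B$ is the matrix of $\ell_1$ distances between $(0,0)$, $(A,0)$, $(0,B)$ and $(A,B)$.

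**Lemma 4.5.** *A rectangle with integer sides $0<A<B$ is not universal.*

*Proof.* Suppose that it is. The eigenvalues of $K(z)$ are the four numbers $\chi(z)=(1\pm z^A)(1\pm z^B)$. The symmetries of the rectangle permute its corners transitively, so averaging makes the four multipliers in Lemma 4.1(i) equal. After normalization we obtain

$$\lambda^{(N)}(z)=1-\sum_{\substack{-N/2<m\le N/2\\m\ne0}}a_m^{(N)}z^m,\qquad a_m^{(N)}\ge0,\quad\sum_ma_m^{(N)}=1,$$

with $\operatorname{Re}(\lambda^{(N)}\chi)\ge0$ at the $N$th roots of unity.

Along a subsequence, $a_m^{(N)}\to a_m$ for every $m$, and $\sum a_m\le1$. The function $\lambda(z)=1-\sum_{m\ne0}a_mz^m$ is continuous on the unit circle and has mean $1$.

Let $h\ge0$ be a trigonometric polynomial. For large $N$, the mean of $h\operatorname{Re}(\lambda^{(N)}\chi)$ over the $N$th roots of unity equals its mean over the circle. This mean involves only a fixed finite set of the coefficients. So $h\operatorname{Re}(\lambda\chi)$ has nonnegative mean. Since $h$ is arbitrary,

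$$\operatorname{Re}\big[\lambda(z)(1\pm z^A)(1\pm z^B)\big]\ge0\qquad(|z|=1)\tag{4.2}$$

for all four choices of signs.

Put $z_0=e^{\pi\mathrm i/B}$. For $z=z_0e^{\mathrm i\theta}$ we have $1+z^B=-\mathrm iB\theta+O(\theta^2)$. Divide (4.2) by $|\theta|$ and let $\theta\to0$ from both sides. It follows that both numbers $\lambda(z_0)(1\pm z_0^A)$ are real. Since $z_0^A$ is not real, $\lambda(z_0)=0$. This forces $z_0^m=1$ whenever $a_m>0$, so $\lambda(z_0z)=\lambda(z)$ for all $z$.

Choose $z$, not a root of unity, with $\lambda(z)\ne0$. The numbers $w_\pm=\lambda(z)(1\pm z^B)$ are nonzero, and their ratio is purely imaginary. Applying (4.2) at the points $z_0^kz$ gives

$$\operatorname{Re}\big[w_\pm(1-\zeta z^A)\big]\ge0$$

for every $\zeta$ in the group generated by $-1$ and $z_0^A$. This finite group has order at least $4$. Hence the points $\zeta z^A$ include $e^{\mathrm i\varphi}$ and $e^{-\mathrm i\psi}$ with $\varphi,\psi>0$ and $\varphi+\psi\le\pi/2$. These two inequalities place both $\arg w_+$ and $\arg w_-$ in $[-\varphi/2,\psi/2]$. This interval has length at most $\pi/4$, a contradiction. ∎

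The last lemma determines which triples can be attached to a long Gauss–Seidel sweep.

**Lemma 4.6.** *Let $d$ be an integer matrix with zero diagonal and positive round trips on a set $S$ of three indices. Let $s\ge1$ and $\beta_i$, $i\in S$, be integers. Form $d[m]$ by adjoining $m$ new ordered indices, denoted by $p,q$, with*

$$d_{pq}=s\ \ (p<q),\qquad d_{pq}=0\ \ (p\ge q),\qquad d_{pi}=0,\quad d_{ip}=\beta_i\ \ (i\in S).$$

*If $d[m]$ is universal for every $m$, then every round trip in $S$ is $s$ or $2s$, and at most one is $2s$.*

*Proof.* Fix a root of unity $z=e^{\mathrm i\theta}$, of order $N$, with $z^s\ne1$. By Lemma 4.1(ii), each $d[m]$ has multipliers in the compact set $\Sigma_N$. Starting with a much larger $m$ and deleting indices, we can arrange that the multipliers of the $m$ new indices lie within $1/m$ of one another. Pass to a convergent subsequence. We obtain $\lambda\in\Sigma_N$ and $\lambda_i\in\Sigma_N$, $i\in S$, such that $Q\succeq0$ for every $m$ when all new indices have multiplier $\lambda$.

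On the new indices, $Q$ has diagonal entries $2\operatorname{Re}\lambda$, and every entry above the diagonal equals $\tau=\lambda z^s+\bar\lambda$. The vectors $\xi_p=e^{\pm2\pi\mathrm ip/m}$ give

$$0\le\xi^*Q\xi/m=2\operatorname{Re}\lambda-\operatorname{Re}\tau\mp\cot(\pi/m)\operatorname{Im}\tau.$$

Letting $m\to\infty$ shows that $\tau$ is real. So $\lambda(z^s-1)$ is real. Since $\operatorname{Re}\lambda>0$, we get $\lambda=\sigma(1-z^{-s})$ with $\sigma>0$, and hence $\tau=0$.

For $i\in S$, the entry $Q_{ip}=\lambda_iz^{\beta_i}+\bar\lambda$ does not depend on $p$. A Schur complement gives $m|Q_{ip}|^2\le Q_{ii}Q_{pp}$ for all $m$, so $Q_{ip}=0$. Therefore $\lambda_i=\sigma(z^s-1)z^{-\beta_i}$, and

$$0<\operatorname{Re}\lambda_i=2\sigma\sin\frac{s\theta}2\,\sin\frac{(2\beta_i-s)\theta}2.$$

The product of sines is thus positive on a dense set of $\theta$. Small $\theta$ gives $2\beta_i-s>0$. The two sines must then have the same first positive zero, so $\beta_i=s$.

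All multipliers now equal $\sigma(1-z^{-s})$. By (2.6), $|1-z^{\rho_{ij}-s}|\le|1-z^s|$ for $i,j\in S$, and by continuity this holds on the whole circle. Taking $z=e^{2\pi\mathrm i/s}$ shows that $s$ divides $\rho_{ij}$.

Finally, divide (2.6) by $|1-z^s|^2$ and let $z\to1$. The matrix $(1-\rho_{ij}/s)_{i,j\in S}$ is positive semidefinite with unit diagonal. So its off-diagonal entries are $0$ or $-1$. The sum of all its entries is nonnegative, so at most one pair has the value $-1$. ∎

We shall use the following theorem of Menger [9]; see also [10]. *Suppose that, among any three points of a finite metric space, one distance is the sum of the other two. Then the space is isometric to a subset of the real line, or to the four corners of a rectangle with the $\ell_1$ distance.*

**Theorem 4.7.** *There is an absolute constant $t_0$ with the following property. Let $d$ be a delay matrix that satisfies at least one of these conditions:*

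*(a) $d$ is symmetric;*

*(b) $d$ satisfies the triangle inequality;*

*(c) $t\ge t_0$.*

*Then $d$ is universal if and only if it is equivalent to a line or a sweep. Without these conditions there are only finitely many further equivalence classes of universal delay matrices, counting all $t$ together.*

*Proof.* Sufficiency follows from Lemmas 3.1 and 3.2 and Theorem 3.4. Conversely, let $d$ be universal.

*Step 1: all triples are flat.* This includes case (a). Here $d$ is equivalent to $\rho$. By Lemma 4.3, $\rho$ is a metric to which Menger's theorem applies. So it is a line or a rectangle. By Lemma 4.5 the rectangle is a square, and by Lemma 4.4 a square is equivalent to a sweep.

From now on, let $\Delta$ be a twisted triple.

*Step 2: case (b).* By Lemma 4.3, the round trips of $\Delta$ have a common value $s$. By (2.4), each index $i\notin\Delta$ forms a twisted triple with two members of $\Delta$. Its round trips to these two are therefore $s$. Its round trip to the third member completes a triple with two round trips equal to $s$, so it is $s$ or $2s$.

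Thus every index lies in a twisted triple with round trips $s$. Applying the same argument to these triples shows that all round trips are $s$ or $2s$.

Suppose that $\rho_{ij}=\rho_{ik}=2s$ with $j\ne k$. This triple cannot be flat, so it is twisted with round trips $2s$. The same argument then shows that all round trips are $2s$ or $4s$, which is false. Hence the pairs with round trip $2s$ are disjoint, and Lemma 4.4 applies.

*Step 3: finiteness for each $t$.* Scale $d$ so that the least round trip of $\Delta$ is $1$. Call a quantity *restricted* if it lies in a finite set of rationals independent of $d$ and $t$. By Lemma 4.3, all round trips of a twisted triple are restricted once one of them is. All round trips of any triple are restricted once two of them are.

By (2.4), each $i\notin\Delta$ forms a twisted triple with two members of $\Delta$. So its round trips to these two, and then to the third, are restricted. Using triples that contain a member of $\Delta$, we find that every $\rho_{ij}$ is restricted. By Lemma 4.3, so is every circuit sum.

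After another scaling, all round trips and circuit sums are integers in $[1,D_0]$, where $D_0$ is an absolute constant. Every anchored form of $d$ then has integer entries of modulus at most $D_0$. Hence, for each $t$, only finitely many equivalence classes contain a twisted triple.

*Step 4: case (c).* Consider the data of Lemma 4.6 whose entries, including $s$ and the $\beta_i$, have modulus at most $3D_0$. There are finitely many such data. By Lemmas 3.1 and 4.6, there is an absolute constant $m_0$ such that, for each of them, universality of $d[m_0]$ already implies the conclusion of Lemma 4.6.

Color each pair of indices by its round trip. By Ramsey's theorem, if $t_0$ is large enough and $t\ge t_0$, there is a set $\mathcal R$ of at least $3+m_0(2D_0+1)^6$ indices whose round trips have a common value $s$. By Lemma 4.4 we can order $\mathcal R$ so that, after anchoring $d$ at its first element, the restriction to $\mathcal R$ is $s$ times the Gauss–Seidel matrix.

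Let $S$ be any triple. Some $m_0$ indices $p\in\mathcal R\setminus S$ share the same six numbers $d_{ip},d_{pi}$, $i\in S$. Shift the clocks in $S$ so that $d_{pi}=0$ for these $p$. The resulting principal submatrix is universal and has the form $d[m_0]$, with data of modulus at most $3D_0$. Hence the round trips in $S$ are $s$ or $2s$, and at most one is $2s$. Since $S$ was arbitrary, Lemma 4.4 shows that $d$ is equivalent to a sweep.

The last assertion of the theorem follows from Steps 1, 3 and 4. ∎

**Corollary 4.8.** *Let $d$ be the hop distance in a connected undirected graph. Algorithm B converges for all block sizes, all problems (1.1) and all feasible initial data if and only if the graph is a path or a cycle of length four.*

*Proof.* By Theorem 4.7 and Step 1 of its proof, $d$ is universal exactly when it is a line or a square. The only graphs with these distances are the paths and the cycle of length four. ∎

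We close with two examples. The first shows that exceptions occur, and the second shows that the bounds affect the classification.

**Example 1.** Let $t=3$, $d_{12}=d_{13}=1$ and $d_{23}=3$, with all other entries zero. The round trips are $1,1,3$, so $d$ is equivalent to neither a line nor a sweep.

Take $\lambda=5-2z^{-1}-2z^{-2}-z^{-3}$ in Lemma 3.2, and put $h=|1+z|^2$. The Hermitian matrix $Q/|1-z|^2$ has diagonal entries $h^2+3$. Its $(1,2)$ and $(1,3)$ entries are $(1+z)(h+1)$, and its $(2,3)$ entry is $-4z(1+z)$. Its trailing principal minors of orders two and three are

$$(h-1)^2(h^2+2h+9)\quad\text{and}\quad(h-1)^2(h-3)^2(h^2+2h+3).$$

Thus $Q\succ0$ at all but finitely many points of the circle, and $Q\succeq0$ everywhere. Hence $d$ is universal.

**Example 2.** Let $d_{1j}=1$ for $j>1$ and $d_{ij}=2$ for $1<i<j$, with all other entries zero. For $t\ge4$ this matrix is equivalent to neither a line nor a sweep. So for $t\ge\max(4,t_0)$, Algorithm B fails on some problem (1.1).

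Without bounds, however, it converges for every $H\succ0$ and every $t$. For $|z|=1$, take $\lambda_1=z-z^{-1}$ and $\lambda_j=1-z^{-2}$ for $j>1$. Then

$$Q=|1-z^2|^2\operatorname{diag}(0,1,\dots,1).$$

If $H(z)w=0$, then $w^*(H\circ Q)w=0$. For $z\ne\pm1$ this gives $w_j=0$ for $j>1$, and then $w_1=0$. For $z=\pm1$, the symmetric part of $H(z)$ is positive definite. So $\det H(z)$ has no zeros on the circle for any $H\succ0$.

Deform $H$ linearly to $H_1$. The argument principle shows that $\det H(z)$ has no zeros in the closed unit disc. Hence every solution of the linear error recurrence tends to zero.

We have not computed $t_0$ or the full list of exceptions. The necessity part of Theorem 4.7 allows arbitrary block sizes and arbitrary feasible initial data $x^{-D},\dots,x^0$. We make no claim about the classification when either is restricted.
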